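# A Short Ergodic Proof of Strong Convergence for a Hierarchical Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two strong convergence theorems of Gu, Wang, and Cho for a countable family of nonexpansive mappings with a common fixed point in a Hilbert space. The proof bounds the squared error by a linear functional of a weighted mean of the iterates, and it needs neither asymptotic regularity nor the demiclosedness principle. Both theorems are obtained at once, assuming only that the parameters $\alpha_n$ decrease strictly to zero with divergent sum and that $\beta_n/\alpha_n$ has a finite limit.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and it is a *$\lambda$-contraction* if it is $\lambda$-Lipschitz with $0\le\lambda<1$. We write $F(T)$ for the fixed point set of $T$.

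Given nonexpansive mappings $T:C\to C$ and $S:C\to H$, the hierarchical fixed point problem asks for $x^*\in F(T)$ with
$$
\langle (I-S)x^*,x-x^*\rangle\ge0,\qquad \forall x\in F(T). \tag{1.1}
$$
Moudafi [1] studied a weakly convergent method for (1.1). For self-mappings $S$ and $f$, with $f$ a contraction, Cianciaruso et al. [2] obtained strong convergence results for
$$
y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ty_n. \tag{1.2}
$$
Yao et al. [3] added a projection to allow $f:C\to H$. Gu, Wang, and Cho [4] then considered nonexpansive mappings $T_i:C\to C$ with $F=\bigcap_{i\ge1}F(T_i)\neq\emptyset$ and the iteration
$$
\begin{aligned}
y_n&=P_C\big[\beta_nSx_n+(1-\beta_n)x_n\big],\\
x_{n+1}&=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_iy_n\Big],\qquad n\ge1,
\end{aligned} \tag{1.3}
$$
where $1=\alpha_0>\alpha_1>\cdots$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n\in(0,1)$ with $\sum|\beta_n-\beta_{n-1}|<\infty$. Their main result [4, Theorem 3.1] gives strong convergence when $\beta_n/\alpha_n\to0$. A separate argument [4, Theorem 3.5] treats $\beta_n/\alpha_n\to\tau\in(0,\infty)$, provided that $S(C)\subset C$ and
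$$
\frac{\alpha_{n-1}-\alpha_n+|\beta_n-\beta_{n-1}|}{\alpha_n\beta_n}\to0,\qquad
\sup_n\frac1{\alpha_n}\Big|\frac1{\beta_n}-\frac1{\beta_{n-1}}\Big|<\infty. \tag{1.4}
$$

These schemes descend from Halpern's iteration [5] and its viscosity version [6, 7]. Their usual analysis follows Wittmann [8]; see also [9, Theorem 30.1] and, for a later variant of (1.3), [10]. A first recursion gives $\|x_{n+1}-x_n\|\to0$. Demiclosedness then locates the weak cluster points, and a second recursion gives strong convergence. The shortest route we know to [4, Theorem 3.1] from existing results is to treat $\beta_n$ as a perturbation, freeze $f$ by Suzuki's comparison argument [11] (see also [12]), and quote a Halpern-type theorem for sequences of mappings [13]. That route leaves the same three steps inside the quoted theorem and adds a comparison of two orbits.

In this paper, we show that the estimate of $x_{n+1}-x_n$ can be omitted altogether. With the solution placed at the origin, the recursion for $\|x_n\|^2$ gives
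$$
\|x_n\|^2\le\langle v,m_n\rangle+o(1),
$$
where $m_n$ is a weighted mean of the iterates and $\langle v,\cdot\rangle\le0$ on $F$. So only the weak cluster points of the *means* have to lie in $F$, and this follows by telescoping. One argument covers every $\tau\in[0,\infty)$. It does not need (1.4), the condition $S(C)\subset C$, or the bounded variation of $\{\beta_n\}$.

The ingredients are classical. The telescoping argument comes from the nonlinear ergodic theory of Baillon [14] and Brézis and Browder [15]. Replacing a countable family by one convex combination is due to Bruck [16], and Lemma 2.1 is a variant of a well-known lemma of Xu [17]. Means have also been used with Halpern's iteration before. Shimizu and Takahashi [18] put them into the algorithm, and Shioji and Takahashi [19] used Banach limits together with $\|x_{n+1}-x_n\|\to0$. What appears to be new is the use of the means generated by the error recursion itself to dispense with that estimate. None of the results just cited is assumed below.

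## 2. Preliminaries

We use the contraction principle and the following elementary facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed. The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex. The projection $P_C$ is nonexpansive, and for $z\in C$,
$$
z=P_Cx\iff\langle x-z,y-z\rangle\le0,\quad\forall y\in C. \tag{2.1}
$$
If $0\in C$ and $z=P_C(d+b)$, then (2.1) with $y=0$ gives $\|z\|^2\le\|d\|\|z\|+\langle b,z\rangle$. Hence
$$
\|z\|\le\|d\|+\|b\|,\qquad \|z\|^2\le\|d\|^2+2\langle b,z\rangle. \tag{2.2}
$$

In both lemmas, $\{a_n\}\subset(0,1)$ satisfies
$$
a_n\to0,\qquad\sum_{n=1}^\infty a_n=\infty,\qquad\sum_{n=1}^\infty|a_{n+1}-a_n|<\infty. \tag{2.3}
$$
The last condition is automatic if $\{a_n\}$ decreases.

**Lemma 2.1.** *Let $\{r_n\}$, $\{h_n\}$, and $\{\varepsilon_n\}$ be real sequences, with $\{h_n\}$ bounded and $\varepsilon_n\to0$. If*
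$$
r_{n+1}\le(1-a_n)r_n+a_n(h_n-h_{n+1}+\varepsilon_n),\qquad\forall n\ge1,
$$
*then $\limsup_{n\to\infty} r_n\le0$.*

*Proof.* By summation by parts and (2.3), the series $\sum a_k(h_k-h_{k+1})$ converges (Dirichlet's test). Its tails $t_n=\sum_{k\ge n}a_k(h_k-h_{k+1})$ tend to $0$, and the hypothesis reads
$$
r_{n+1}+t_{n+1}\le(1-a_n)(r_n+t_n)+a_n(t_n+\varepsilon_n).
$$
Given $\delta>0$, choose $N$ such that $t_n+\varepsilon_n\le\delta$ for $n\ge N$. Then
$$
r_{n+1}+t_{n+1}-\delta\le(r_N+t_N-\delta)\prod_{k=N}^n(1-a_k)\longrightarrow0,
$$
so $\limsup r_n\le\delta$. $\square$

**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive, and let $\{x_n\}\subset C$ be bounded with $x_{n+1}-Tx_n\to0$. Then the means*
$$
m_1=x_1,\qquad m_{n+1}=(1-a_n)m_n+a_nx_{n+1} \tag{2.4}
$$
*are bounded, and their weak cluster points belong to $F(T)$.*

*Proof.* The means are convex combinations of the $x_k$. So they are bounded, and any weak cluster point $q$ lies in $C$. Put $h_n=\|x_n-q\|^2$ and
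$$
\varphi(x)=\|x-Tq\|^2-\|x-q\|^2.
$$
Since $\|x_{n+1}-Tq\|\le\|x_n-q\|+o(1)$, we have $\varphi(x_{n+1})\le h_n-h_{n+1}+o(1)$. The function $\varphi$ is continuous and affine, so
$$
\varphi(m_{n+1})\le(1-a_n)\varphi(m_n)+a_n\big(h_n-h_{n+1}+o(1)\big).
$$
Lemma 2.1 now gives $\|q-Tq\|^2=\varphi(q)\le\limsup\varphi(m_n)\le0$. $\square$

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $f:C\to H$ is a $\lambda$-contraction, that $S:C\to H$ and $T_i:C\to C$ $(i\ge1)$ are nonexpansive, and that $F=\bigcap_{i\ge1}F(T_i)\ne\emptyset$. Assume that*

(a) *$1=\alpha_0>\alpha_1>\alpha_2>\cdots$, $\alpha_n\to0$, and $\sum_{n=1}^\infty\alpha_n=\infty$;*

(b) *$\beta_n\in[0,1]$ and $\beta_n/\alpha_n\to\tau\in[0,\infty)$.*

*Then, for every $x_1\in C$, the iterates (1.3) converge strongly to the unique $x^*\in F$ satisfying*
$$
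\langle(I-f)x^*+\tau(I-S)x^*,\,x-x^*\rangle\ge0,\qquad\forall x\in F. \tag{3.1}
$$

*Proof.* The mapping $g=(f+\tau S)/(1+\tau)$ is a contraction, and by (2.1), inequality (3.1) means that $x^*=P_Fg(x^*)$. Thus $x^*$ exists and is unique. The coefficients in each line of (1.3) sum to $1$, so we may translate the origin to $x^*$. Then $0\in C$, $\|T_ix\|\le\|x\|$ on $C$, and
$$
\langle f(0)+\tau S0,x\rangle\le0,\qquad\forall x\in F. \tag{3.2}
$$
Put $w_i=\alpha_{i-1}-\alpha_i>0$ and $a_n=(1-\lambda)\alpha_n$. Then $\sum_{i\ge1}w_i=1$, $\sum_{i>n}w_i=\alpha_n$, and (2.3) holds.

First, we estimate the iterates. Separating the terms $\beta_nS0$ and $\alpha_nf(0)$ in (1.3), we can write
$$
\begin{aligned}
y_n&=P_C(d_n+\beta_nS0), &\qquad \|d_n\|&\le\|x_n\|,\\
x_{n+1}&=P_C(e_n+\alpha_nf(0)), &\qquad \|e_n\|&\le\lambda\alpha_n\|x_n\|+(1-\alpha_n)\|y_n\|.
\end{aligned}
$$
By convexity, $\|e_n\|^2\le\lambda\alpha_n\|x_n\|^2+(1-\alpha_n)\|y_n\|^2$. Applying (2.2) to both projections gives
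$$
\|x_{n+1}\|\le(1-a_n)\|x_n\|+\alpha_n\|f(0)\|+\beta_n\|S0\|, \tag{3.3}
$$
$$
\|x_{n+1}\|^2\le(1-a_n)\|x_n\|^2+2\alpha_n\langle f(0),x_{n+1}\rangle+2(1-\alpha_n)\beta_n\langle S0,y_n\rangle. \tag{3.4}
$$
By (b), the last two terms of (3.3) sum to at most $Ka_n$ for some constant $K$. Hence $\|x_n\|\le\max\{\|x_1\|,K\}$ for all $n$, and $\|y_n-x_n\|\le\beta_n\|Sx_n-x_n\|\to0$.

Next, we consider the means (2.4). The pointwise absolutely convergent series $T=\sum_{i\ge1}w_iT_i$ defines a nonexpansive self-mapping of $C$. If $Tq=q$, then
$$
\sum_{i\ge1}w_i\|T_iq-q\|^2\le2\|q\|^2-2\langle Tq,q\rangle=0,
$$
so $F(T)=F$. Since $Ty_n\in C$,
$$
\|x_{n+1}-Ty_n\|\le\Big\|\alpha_nf(x_n)-\sum_{i>n}w_iT_iy_n\Big\|\le\alpha_n\big(\|f(x_n)\|+\|y_n\|\big)\longrightarrow0. \tag{3.5}
$$
Thus $x_{n+1}-Tx_n\to0$. By Lemma 2.2, $\{m_n\}$ is bounded and its weak cluster points lie in $F$.

Finally, set
$$
c=\frac2{1-\lambda},\qquad v=c\,(f(0)+\tau S0),\qquad h_n=c\tau\langle S0,x_n\rangle.
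$$
Because $2\alpha_n=ca_n$ and $(1-\alpha_n)(\beta_n/\alpha_n)y_n-\tau x_n\to0$, inequality (3.4) becomes
$$
\|x_{n+1}\|^2\le(1-a_n)\|x_n\|^2+a_n\big(\langle v,x_{n+1}\rangle+h_n-h_{n+1}+o(1)\big).
$$
Subtracting the identity $\langle v,m_{n+1}\rangle=(1-a_n)\langle v,m_n\rangle+a_n\langle v,x_{n+1}\rangle$ shows that Lemma 2.1 applies to $r_n=\|x_n\|^2-\langle v,m_n\rangle$. Therefore
$$
\limsup_{n\to\infty}\|x_n\|^2\le\limsup_{n\to\infty}\langle v,m_n\rangle.
$$
The right side equals $\langle v,q\rangle$ for some weak cluster point $q$ of $\{m_n\}$. As $q\in F$, it is nonpositive by (3.2). Hence $x_n\to0=x^*$. $\square$

*Remark 3.2.* The case $\tau=0$ contains [4, Theorem 3.1]. If $\tau>0$ and $S(C)\subset C$, the first projection in (1.3) is redundant, and dividing (3.1) by $\tau$ gives the variational inequality of [4, Theorem 3.5]. That theorem is therefore contained as well. The choice $\alpha_n=\beta_n=1/(n+1)$ is now allowed. It is excluded by (1.4), since the first quotient there tends to $2$.

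For a single mapping, the same proof applies without monotonicity of $\{\alpha_n\}$. This also recovers [4, Corollary 3.3].

**Corollary 3.3.** *Let $C$, $f$, $S$, and $\{\beta_n\}$ be as in Theorem 3.1, and let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. Suppose that $\{\alpha_n\}\subset(0,1)$ satisfies (b), $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then, for every $x_1\in C$, the sequence defined by*
$$
y_n=P_C\big[\beta_nSx_n+(1-\beta_n)x_n\big],\qquad x_{n+1}=P_C\big[\alpha_nf(x_n)+(1-\alpha_n)Ty_n\big]
$$
*converges strongly to the unique solution of (3.1) with $F=F(T)$.*

*Proof.* Follow the proof of Theorem 3.1, using the given mapping $T$ in place of the series. Conditions (2.3) and estimates (3.3) and (3.4) still hold, while (3.5) is replaced by $\|x_{n+1}-Ty_n\|\le\alpha_n\|f(x_n)-Ty_n\|\to0$. The rest is unchanged. $\square$
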